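\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}\newtheorem{definition}{Definition}

\title{A Sharp Relation between Regularized and Random-Reward\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy regularization of a Markov decision process (MDP) is equivalent to reward noise that is redrawn at every step and hidden until that step. We determine when regularization is equivalent to a reward \emph{function} that is drawn once and then optimized. We allow arbitrary state-dependent, strictly concave regularizers and arbitrary joint laws of the noise. Under a connectivity condition, we give a necessary and sufficient criterion, show that the noise is unique up to reward shaping, and find the law of the optimal policy in closed form. The criterion yields a sharp threshold in the discount factor $\gamma$. On a strongly connected deterministic MDP whose $|\cA|$ actions lead to distinct other states, some regularized model is equivalent to some random reward function if and only if $\gamma|\cA|\le1$. With self-loops or termination, $|\cA|$ is replaced by a spectral radius. For stochastic transitions we give a necessary and a sufficient spectral condition. Finally, Shannon entropy is, up to linear terms, the only regularizer for which the equivalence holds on all decision trees.
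\end{abstract}

\section{Introduction}

There are two common ways to make an optimizing agent behave randomly in reinforcement learning (RL). One adds a regularizer, usually entropy, to the objective \cite{ziebart,geist}. The other samples a reward function and plans optimally for the sample, as in randomized value functions \cite{rlsvi} and perturbed-leader methods \cite{kv}. Econometrics has the same division. Choices are explained either by transitory shocks \cite{rust} or by permanent differences in payoffs across agents, and empirical models often combine the two \cite{kw}.

Mai and Jaillet \cite{mj} mapped the relation between regularization and \emph{transitory} noise. Entropy-regularized MDPs (ER-MDPs) are the stochastic MDPs (S-MDPs) with Gumbel shocks. Every S-MDP is a regularized MDP (R-MDP), and R-MDPs coincide with S-MDPs whose shock distribution is ambiguous (DS-MDPs). In all these models the agent cannot see future shocks, so two models can be compared one Bellman update at a time. A permanent perturbation has no such recursion. It changes the continuation values of all actions in a correlated way, and around a cycle it feeds back into itself.

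We add this framework, the \emph{random-reward MDP} (RR-MDP), to their map. Our contributions are the following.
\begin{itemize}
\item[(i)] We characterize the R-MDPs that are equivalent to an RR-MDP on any connected finite MDP (Theorem~\ref{th:crit}). This is a dynamic version of the Williams--Daly--Zachary theorem. Matching only the expected value function forces the joint law of the decisions at all states.
\item[(ii)] We find exactly when the two frameworks meet on strongly connected deterministic systems without parallel actions (Theorem~\ref{th:main}). Above the threshold, no regularizer and no continuous law of transitory shocks can be reproduced by any law of permanent noise. At or below it, we construct an equivalent pair. Theorem~\ref{th:general} extends each direction to stochastic transitions.
\item[(iii)] We show that entropy is equivalent to a random reward function on every decision tree, including trees with chance moves, and that this property characterizes entropy (Theorem~\ref{th:tree}).
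\end{itemize}

For a single decision, the criterion in (i) is classical \cite{mcf,av}. Regularizers that violate it are given in \cite{hs,flw}, and sparse ones in \cite{jst}. On deterministic trees, the existence part of (iii) is the representation of nested logit \cite{cardell,galichon}, and \cite{lup} compares its sequential and static readings. In RL, \cite{el} interprets entropy through meta-POMDPs and adversarial rewards, while \cite{ooi,tlo} relate regularized control to posterior sampling through bounds and approximations. Perturb-and-MAP \cite{py,hj} is exact when every configuration has its own Gumbel variable, and gives approximations or bounds with low-dimensional noise. We know of no earlier criterion that covers MDPs with cycles, or of an earlier threshold that covers all regularizers.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:rr} gives the criterion. Section~\ref{sec:rel} presents the threshold, Section~\ref{sec:tree} treats trees, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

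\section{Preliminaries}\label{sec:pre}

Let $\cS$ and $\cA$ be finite sets of states and actions, with $|\cA|\ge2$, and let $\cE=\cS\times\cA$. For $y\in\R^\cE$ we write $y_s=y(s,\cdot)$. The transition probabilities $q(\cdot|s,a)$ sum to at most one, and missing mass means termination. Either $0<\gamma<1$, or $\gamma=1$ and the transition graph has no cycles. For $v\in\R^\cS$ and $\xi,y\in\R^\cE$ put
\[
(Bv)(s,a)=v(s)-\gamma\sum_{s'}q(s'|s,a)v(s'),\qquad
(\Pi_\xi y)(s)=\xi_s\cdot y_s,\qquad B_\xi=\Pi_\xi B .
\]
Adding $Bv$ to a reward is \emph{shaping} \cite{ng}. For a stationary policy $\pi$, viewed as a vector in $\R^\cE$, let
\[
D_\pi=\det B_\pi,\qquad M_\pi=B_\pi^{-1}\Pi_\pi .
\]
The determinants $D_\pi$ lie between two positive constants. Row $s$ of $M_\pi$ is the discounted state-action occupancy from the initial state $s$. We identify a deterministic policy $d$ with the set of pairs $(s,d(s))$.

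\textbf{Standard MDPs.} The optimal value for a reward $r\in\R^\cE$ is $V^*(r)=\max_dM_dr$. It is the unique $v$ with $\max_a(r-Bv)(s,a)=0$ for all $s$. We call $d$ \emph{optimal} if $M_dr=V^*(r)$.

\textbf{Regularized MDPs.} An R-MDP is given by continuous, strictly concave functions $\phi_s$ on the simplex over $\cA$. Let $\Phi_s(w)=\max_p\{p\cdot w+\phi_s(p)\}$, a convex $C^1$ function. The value $V^\phi(r)$ and the optimal policy $\pi_r$ are determined by \cite{geist}
\[
\Phi_s(w_s)=0,\qquad \pi_r(\cdot|s)=\nabla\Phi_s(w_s),\qquad\text{where } w=r-BV^\phi(r).
\]
Both $V^*$ and $V^\phi$ are monotone, convex and Lipschitz, and satisfy $V(r+Bv)=V(r)+v$. Their difference is bounded. By the implicit function theorem, $V^\phi$ is $C^1$ with Jacobian $M_{\pi_r}$. The ER-MDP with temperatures $\eta_s>0$ has $\phi_s(p)=-\eta_s\sum_ap_a\ln p_a$.

\textbf{Stochastic MDPs.} Here a fresh shock vector $Y_s$ is revealed at each visit to $s$, which gives $\Phi_s(w)=\E\max_a(w_a+Y_{sa})$. If the shocks are integrable and have a density, this is an R-MDP in the above sense (Appendix~\ref{app:disc}). Our impossibility results therefore cover these S-MDPs, as well as the DS-MDPs that correspond to strictly concave regularizers.

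\section{Random-Reward MDPs}\label{sec:rr}

An RR-MDP is given by an integrable random vector $\eps\in\R^\cE$ whose law does not depend on $r$. The agent observes $\eps$ and follows an optimal policy for $r+\eps$. The coordinates of $\eps$ may be dependent, and their law may be singular.

\begin{definition}[Equivalence]
An R-MDP and an RR-MDP on the same $(\cS,\cA,q,\gamma)$ are equivalent if
\begin{equation}\label{eq:equiv}
\E\,V^*(r+\eps)=V^\phi(r)\qquad\text{for all }r\in\R^\cE .
\end{equation}
\end{definition}

This is the notion of \cite[Definition~1]{mj}, with their constant reward shift absorbed into $\eps$. Differentiating \eqref{eq:equiv} shows that the expected occupancy of the RR-MDP is $M_{\pi_r}$. Thus the population takes action $a$ on a fraction $\pi_r(a|s)$ of its discounted visits to $s$, and in this sense the two models share a policy.

\begin{definition}[Connected MDP]
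A state $x$ \emph{influences} $s\ne x$ if
\[
\sum_{s'}\big(q(s'|x,a)-q(s'|x,b)\big)B_\pi^{-1}(s',s)\ne0
\]
for some actions $a,b$ and some policy $\pi$. The MDP is \emph{connected} if some state reaches all others by chains of influence.
\end{definition}

Influence means that the choice made at $x$ can change the discounted number of visits to $s$. Some such condition is needed to identify $\eps$. If actions have no effect on transitions, then \eqref{eq:equiv} says nothing about the dependence between $\eps_s$ and $\eps_{s'}$.

For each deterministic policy $d$, define
\begin{equation}\label{eq:W}
W_d(r)=\frac{D_d}{D_{\pi_r}}\prod_{s\in\cS}\pi_r(d(s)|s).
\end{equation}
We regard $u\in\R^{\cE\setminus d}$ as a reward that vanishes on $d$.

\begin{theorem}\label{th:crit}
For an R-MDP on a connected MDP, the following are equivalent.
\begin{itemize}
\item[(a)] It is equivalent to an RR-MDP.
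\item[(b)] For some $d$, and then for every $d$, the map $u\mapsto W_d(-u)$ is a joint distribution function on $\R^{\cE\setminus d}$.
\end{itemize}
In this case the law of $\eps$ modulo shaping is unique. For every $r$, the optimal policy for $r+\eps$ is almost surely unique and equals $d$ with probability $W_d(r)$. The implication from (b) to (a) holds without connectedness.
\end{theorem}

With one state and only terminating actions, (b) is the classical condition for additive random utility. The weights \eqref{eq:W} are the Wachspress--Warren coordinates \cite{warren} of the occupancy polytope. That they average to the right occupancy is elementary, as in determinantal averaging \cite{dm}. Many other mixtures of deterministic policies have that same occupancy, and the main point of the theorem is that a random reward function cannot produce any of them. To prove this we construct a single signed candidate for the law of the noise, and then show by Fourier analysis that the candidate is forced.

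\section{Relation between Regularized and Random-Reward MDPs}\label{sec:rel}

Call an MDP \emph{simple deterministic} if each action either terminates or leads to one state with probability one, and no two actions at a state lead to the same state. Write $x\to s$ if an action leads from $x$ to $s$. Let $N$ be the adjacency matrix of this graph with self-loops removed, and let $\rho(\cdot)$ denote spectral radius.

\begin{theorem}\label{th:main}
On a simple deterministic MDP with a strongly connected graph, some R-MDP is equivalent to some RR-MDP if and only if
\[
\gamma\,\rho(N)\le1 .
\]
If no action terminates or is a self-loop, this condition reads $\gamma|\cA|\le1$, and when it holds the R-MDP can be taken to be an ER-MDP with state-dependent temperatures.
\end{theorem}

The obstruction is a revealed-preference inequality. Raising a reward at $s$ that $d$ does not collect cannot make $d$ more likely to be optimal. It lowers one factor of \eqref{eq:W}, but it raises one factor for every state that $d$ sends to $s$. The proof shows that the choice probabilities of any admissible regularizer must have exponential tails. Comparing the tail rates then gives a positive subinvariant vector for $\gamma N$.

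The same argument applies to stochastic transitions. Let $h_s(x)$ be the least discounted probability of reaching $s$ from $x$, so that $h_s(s)=1$ and $h_s(x)=\min_a\gamma\sum_{s'}q(s'|x,a)h_s(s')$ for $x\ne s$. Put $K_{ss}=0$ and
\[
K_{xs}=\max_a\gamma\sum_{s'}q(s'|x,a)h_s(s')-h_s(x)\qquad(x\ne s).
\]

\begin{theorem}\label{th:general}
\begin{itemize}
\item[(i)] On a connected MDP with $\rho(K)>1$, no R-MDP is equivalent to any RR-MDP.
\item[(ii)] On any MDP, the ER-MDP with temperatures $(\eta_s)$ is equivalent to an RR-MDP if the $\cE\times\cS$ matrix
\[
C_{(x,a),s}=\sqrt{\gamma\,q(s|x,a)\,\eta_s/\eta_x}
\]
has Euclidean operator norm at most one.
\item[(iii)] On a simple deterministic MDP in which some state reaches all others, the condition in (ii) is also necessary. It reads $\gamma\sum_{x:\,x\to s}\eta_s/\eta_x\le1$ for all $s$, with self-loops counted.
\end{itemize}
\end{theorem}

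By (iii), entropy with one common temperature is a random reward function exactly when $\gamma$ times the largest in-degree is at most one. Table~\ref{tab} gives examples. Its last row is a deterministic version of Rust's model \cite{rust}: keeping raises the age by one up to the cap $n-1$, and replacing resets it to $0$. There $\rho=\rho(N)$ solves $\rho^{-2}+\dots+\rho^{-n}=1$.

\begin{table}[h]\centering
\begin{tabular}{l|l|l}
MDP ($n\ge2$) & Some regularizer & Entropy, one temperature\\\hline
Torus grid with four moves, sides $\ge3$ & $4\gamma\le1$ & $4\gamma\le1$\\
Staying or switching among $n$ locations & $(n-1)\gamma\le1$ & $n\gamma\le1$\\
Machine replacement with $n$ ages & $\gamma^2+\dots+\gamma^n\le1$ & $n\gamma\le1$
\end{tabular}
\caption{Necessary and sufficient conditions for equivalence to an RR-MDP.}\label{tab}
\end{table}

\section{Connection to Decision Trees}\label{sec:tree}

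\subsection{Tree MDPs}
A \emph{tree MDP} is an acyclic MDP in which each state can be entered from at most one state-action pair. Transitions may be stochastic, and $\gamma=1$ is allowed. Any finite-horizon MDP becomes a tree when histories are used as states, so this case describes permanent noise that may depend on the history.

\begin{theorem}\label{th:tree}
Let the same regularizer $\phi$ be used at every state. The resulting R-MDP is equivalent to an RR-MDP on every tree MDP if and only if $\phi(p)=-\eta\sum_ap_a\ln p_a+\alpha\cdot p$ for some $\eta>0$ and $\alpha\in\R^\cA$.
\end{theorem}

So logit is the only choice rule for which, on every tree, an agent who learns the shocks step by step can be replaced by one who knows all the noise from the start.

\subsection{Discussion}
Above the threshold, transitory and permanent randomness always differ in their aggregate response to rewards, whatever their distributions. This conclusion is stable in two ways. First, for $\gamma<1$ the matrix $K$ is continuous in $q$ and connectedness is an open condition, so the conclusion survives small stochastic perturbations of the dynamics. Second, it cannot be avoided by approximation.

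\begin{proposition}\label{prop:gap}
If an R-MDP is not equivalent to any RR-MDP, there are $\delta>0$ and rewards $r^1,\dots,r^m$ such that $\max_j\|\E V^*(r^j+\eps)-V^\phi(r^j)\|_\infty\ge\delta$ for every integrable $\eps$.
\end{proposition}

\section{Conclusion}\label{sec:con}

We have characterized when a regularized MDP can be read as an MDP with a random reward function. On simple deterministic, strongly connected systems, such a reading exists for some regularizer exactly when $\gamma\rho(N)\le1$. On trees, entropy is the only regularizer that always has one. For general stochastic transitions Theorem~\ref{th:crit} is exact, but the two spectral tests of Theorem~\ref{th:general} need not coincide. Closing that gap, and quantifying $\delta$ in Proposition~\ref{prop:gap}, remain open.

\appendix
\section{Proofs of the Main Results}

We use two elementary facts throughout.

\textbf{Restriction.} Keep a nonempty set of actions at each state and send all other rewards to $-\infty$. Then $V^*$, $V^\phi$ and $\pi_r$ converge to their counterparts in the restricted MDP, where each $\phi_s$ is restricted to a face. This follows from $V^\phi(r)=\max_\pi\{M_\pi r+B_\pi^{-1}(\phi_s(\pi_s))_s\}$, compactness, and uniqueness of the maximizer.

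\textbf{Hitting functions.} Fix $s$ and one action $b_x$ at each $x\ne s$. Let $h\ge0$ be the unique solution of $h(s)=1$ and $(Bh)(x,b_x)=0$ for $x\ne s$. If $d$ plays $a$ at $s$ and $b_x$ elsewhere, then $B_dh$ vanishes outside $s$. Hence
\begin{equation}\label{eq:hit}
h=(Bh)(s,a)\,B_d^{-1}(\cdot,s),\qquad (Bh)(s,a)=1/B_d^{-1}(s,s)\in(0,1].
\end{equation}

\subsection{Proof of Theorem \ref{th:crit}}

Write $\xi^d=\prod_{e\in d}\xi_e$. Row $s$ of $B_\xi$ is linear in $\xi_s$, and this remains true when one column is replaced by $\Pi_\xi y$. Multilinearity and Cramer's rule give, for all $\xi\in\R^\cE$,
\begin{equation}\label{eq:Q}
\sum_d\xi^dD_d=\det B_\xi,\qquad Q(\xi):=\sum_d\xi^dD_dM_d=\operatorname{adj}(B_\xi)\Pi_\xi .
\end{equation}
Taking $\xi=\pi_r$, we obtain
\begin{equation}\label{eq:mix}
\sum_dW_d=1,\qquad \sum_dW_dM_d=\nabla V^\phi .
\end{equation}

Let $\cX=\R^\cE/\operatorname{range}B$. Its dual space is $\cF=\ker B^\top$. Functions invariant under shaping, such as $W_d$, are functions on $\cX$. We normalize Lebesgue measure on $\cX$ by $\mathrm dr=\mathrm dx\,\mathrm dv$, and use it to identify measures with generalized functions. Each class has exactly one representative $u$ that vanishes on $d$. In these \emph{$d$-coordinates}, $\mathrm dx=D_d\,\mathrm du$, and $d$ is optimal if and only if $u\le0$.

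Define the distributions
\[
\nu_d=D_d^{-1}\prod_{e\notin d}(-\partial_e)W_d\ \text{ on }\cX,\qquad
\kappa_s=\prod_{a\in\cA}(-\partial_a)H_s\ \text{ on }\R^\cA,\qquad\text{where } H_s=\mathbf 1\{\Phi_s\le0\}.
\]
Let $\chi_\delta$ be a smooth nonincreasing function that equals $1$ on $(-\infty,-\delta]$ and $0$ on $[\delta,\infty)$.

\begin{lemma}\label{lem:nu}
If $\theta(r)=\prod_s\theta_s(r_s)$ with $\theta_s\in C_c^\infty(\R^\cA)$, then
\begin{equation}\label{eq:nu}
(\nu_d*\theta)(r)=\int_{\R^\cS}\prod_s(\kappa_s*\theta_s)\big((r-Bv)_s\big)\,\mathrm dv .
\end{equation}
In particular, $\nu=\nu_d$ does not depend on $d$.
\end{lemma}

\begin{proof}
For $t\in\R^\cS$ put $\bar t(s,a)=t_s$. The map $v\mapsto t=(\Phi_s((r-Bv)_s))_s$ is a $C^1$ diffeomorphism. Its inverse is $t\mapsto V^\phi(r-\bar t)$, and its Jacobian is $-B_\pi$ with $\pi=\pi_{r-\bar t}$. With $H_{s,\delta}=\chi_\delta\circ\Phi_s$, this change of variables gives
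\[
D_d\int\prod_s(-\partial_{d(s)}H_{s,\delta})\big((r-Bv)_s\big)\,\mathrm dv
=\int W_d(r-\bar t)\prod_s|\chi_\delta'(t_s)|\,\mathrm dt .
\]
Convolve both sides with $\theta$. The left integrand then vanishes unless all $|\Phi_s((r-Bv)_s)|$ are below a constant. This confines $v$ to a compact set, uniformly in $\delta\le1$ and locally uniformly in $r$. Letting $\delta\to0$ gives
\[
(W_d*\theta)(r)=D_d\int\prod_s\big(-\partial_{d(s)}(H_s*\theta_s)\big)\big((r-Bv)_s\big)\,\mathrm dv .
\]
The same compactness allows us to apply $\prod_{e\notin d}(-\partial_e)$ under the integral.
\end{proof}

\begin{lemma}\label{lem:suff}
If $\nu\ge0$, then (b) holds for every $d$, and (a) holds with $\nu$ the law of $-\eps$ on $\cX$. Moreover, $\mathbb P(d\text{ is optimal for }r+\eps)=W_d(r)$ for all $r$ and $d$.
\end{lemma}

\begin{proof}
Let $r$ vanish on $d$, and put $v=V^\phi(r)$ and $w=r-Bv$. Let $c$ bound all $|\phi_s|$. From $\Phi_s(w_s)=0$ we get $w\le c$ and $\pi_r(\cdot|s)\cdot w_s\ge-c$. Hence $\pi_r(a|s)|w(s,a)|\le2c$.

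If $\max_er_e\to\infty$, then $\|v\|\to\infty$. The restriction of $w$ to $d$ is $-B_dv$, so $W_d(r)\to0$. If $r_e\to-\infty$ for all $e\notin d$, then $v$ stays bounded, so $\pi_r\to d$ and $W_d(r)\to1$. Since $\nu\ge0$, the continuous function $W_d(-u)$ has nonnegative increments over boxes. It is therefore a distribution function. So $\nu$ is a probability measure, and $W_d(r)=\nu\{z\ge r\}$ in $d$-coordinates.

Let $-\eps$ have law $\nu$ on $\cX$, and choose the representative with $V^*(\eps)=0$. Then $\eps\le0$, and $d$ is optimal for $r+\eps$ with probability $W_d(r)$. These probabilities sum to one, so the optimal policy is almost surely unique. The function $\E V^*(r+\eps)$ is finite and Lipschitz. Its Jacobian is $\nabla V^\phi$ by \eqref{eq:mix}, so it equals $V^\phi(r)-V^\phi(0)$.

To check integrability, let $r$ vanish on $d$ and decrease to $-\infty$ elsewhere. Then $V^*(r+\eps)$ decreases to $M_d\eps$ while $V^\phi(r)$ stays bounded. So $M_d\eps$ is integrable. Since $(M_d\eps)(s)\le\eps(s,d(s))\le0$ and $d$ is arbitrary, $\eps$ is integrable. The vector $\eps+BV^\phi(0)$ satisfies \eqref{eq:equiv}.
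\end{proof}

If (b) holds for some $d$, then $\nu\ge0$. So Lemma~\ref{lem:suff} proves that (b) implies (a). The converse requires an integrability property of $\nu$.

\begin{lemma}\label{lem:int}
Suppose $\{\Phi_s\le0\}=\{T\le0\}$, where $T(w)=\E\max_a(w_a/\beta_a+Y_a)$, all $\beta_a>0$, and $Y$ is integrable. Then there are probability densities $\theta_s\in C_c^\infty$, supported arbitrarily near $0$, with $\kappa_s*\theta_s\in L^1$.
\end{lemma}

\begin{proof}
Since $T(w-t\beta)=T(w)-t$, we have $\chi_\delta(T(w))=\int H_s(w-t\beta)|\chi'_\delta(t)|\,\mathrm dt$. This is the convolution of $H_s$ with a probability measure near $0$. It suffices to show that $\prod_a\partial_a(\chi_\delta\circ T)$ is a finite signed measure, and then to take for $\theta_s$ a mollification of that probability measure.

By rescaling, assume all $\beta_a=1$. Replace $Y$ by $\tilde Y=Y+\zeta$, where $\zeta$ is independent of $Y$ and has i.i.d.\ $\mathcal N(0,\sigma^2)$ coordinates with density $g$ and distribution function $G$. The resulting smooth functions $T_\sigma$ converge uniformly to $T$ as $\sigma\to0$. So an $L^1$ bound that is uniform in $\sigma\le1$ is enough. By the chain rule,
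\[
\prod_a\partial_a(\chi_\delta\circ T_\sigma)=\sum_{\cP}\chi_\delta^{(|\cP|)}(T_\sigma)\prod_{I\in\cP}\partial_IT_\sigma ,
\]
where $\cP$ runs over the partitions of $\cA$ and $\partial_I=\prod_{a\in I}\partial_a$. Differentiating the probability that a given action attains the maximum yields
\[
|\partial_IT_\sigma(w)|=\E\int_\R\prod_{a\in I}g(t-w_a-Y_a)\prod_{a\notin I}G(t-w_a-Y_a)\,\mathrm dt .
\]

Take independent copies $\tilde Y^I$ of $\tilde Y$ for $I\in\cP$. By Tonelli's theorem, $\int_{|T_\sigma|\le\delta}\prod_I|\partial_IT_\sigma|\,\mathrm dw$ is the expected volume of the set of $(t_I)\in\R^\cP$ for which the vector $w$ given by $w_a=t_I-\tilde Y^I_a$ ($a\in I$) satisfies
\[
|T_\sigma(w)|\le\delta,\qquad t_I=\max_{a\in\cA}(w_a+\tilde Y_a^I)\quad\text{for all }I\in\cP .
\]
On this set $|t_I|\le\delta+\E\|\tilde Y\|_\infty+\|\tilde Y^I\|_\infty$. By independence, the expected volume is at most $(2\delta+4\E\|\tilde Y\|_\infty)^{|\cP|}$.
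\end{proof}

\begin{lemma}\label{lem:Q}
If the MDP is connected, the matrix polynomial $Q$ in \eqref{eq:Q} is not identically zero on $\cF$.
\end{lemma}

\begin{proof}
Order the states as $s_0,s_1,\dots$ so that each $s_j$ with $j\ge1$ is influenced by some $x_j\in\{s_0,\dots,s_{j-1}\}$. Each influence says that a rational function of $\pi$ is not identically zero, so a single policy $\pi$ witnesses all of them. For a state $x$ and actions $a\ne b$, define $\xi^{x,a,b}$ by
\[
\xi^{x,a,b}\cdot y=y(x,a)-y(x,b)+\gamma\sum_{s'}\big(q(s'|x,a)-q(s'|x,b)\big)(M_\pi y)(s').
\]
This vector lies in $\cF$, because $M_\pi Bv=v$. Its block at $x$ is nonzero, because $\pi\ge0$. Its block at any $s\ne x$ is a multiple of $\pi_s$, and the multiple is nonzero if $(a,b,\pi)$ witnesses that $x$ influences $s$.

Let $\xi^{(j)}$ be such a vector for the influence of $x_j$ on $s_j$, and put $\xi(t)=\sum_{j\ge1}t^j\xi^{(j)}$. For $j\ge1$, the first index $i$ with $\xi^{(i)}_{s_j}\ne0$ satisfies $i\le j$, so $x_i\ne s_j$. Hence row $s_j$ of $B_{\xi(t)}$, suitably rescaled, tends to row $s_j$ of $B_\pi$ as $t\to0$. All principal minors of $B_\pi$ are nonzero, since $I-B_\pi$ is nonnegative with spectral radius below one. So the principal minor of $B_\xi$ that omits $s_0$ is a nonzero polynomial on $\cF$. For some $a$, so is $\xi(s_0,a)$. Their product is the entry of $Q(\xi)$ in row $s_0$ and column $(s_0,a)$.
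\end{proof}

\textbf{From (a) to (b).} Assume \eqref{eq:equiv}. We first verify the hypothesis of Lemma~\ref{lem:int} at each state $s$. Restrict every other state to one action with reward zero, and give $s$ the reward vector $w$. Equation \eqref{eq:equiv} passes to this restriction by dominated convergence. Let $h$ be as in \eqref{eq:hit} and put $\beta=(Bh)_s>0$.

The Bellman equations outside $s$ are linear. They give $v=v(s)h+v^0$, where $v^0$ is constant in the regularized model and linear in $\eps$ in the random one. Let $T(w)$ be the root $t$ of $\Phi_s(w-t\beta)=0$. The regularized value at $s$ is then $T(w+w^0)$ for a constant $w^0$. The random value at $s$ is $\max_a(w_a/\beta_a+Y_a)$, with $Y$ linear in $\eps$. Thus $T$ has the form required by Lemma~\ref{lem:int}, and $\{T\le0\}=\{\Phi_s\le0\}$. By \eqref{eq:nu}, $\nu*\theta\in L^1(\cX)$ for a family of $\theta$ that forms an approximate identity.

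Let $\mu$ be the law of $-\eps$ on $\cX$, and let $F_d(r)$ be the probability that $d$ is optimal for $r+\eps$. In $d$-coordinates $F_d(r)=\mu\{z\ge r\}$, so $\prod_{e\notin d}(-\partial_e)F_d=D_d\,\mu$. Differentiating \eqref{eq:equiv} and using \eqref{eq:mix} gives $\sum_d(W_d-F_d)M_d=0$ almost everywhere. Applying $\prod_{e\in\cE}(-\partial_e)$, we get
\[
\sum_dD_dM_d\prod_{e\in d}(-\partial_e)(\nu-\mu)=0 .
\]
The function $f=(\nu-\mu)*\theta$ is integrable on $\cX$. Its Fourier transform is therefore continuous, and it satisfies $Q(\xi)\hat f(\xi)=0$ on $\cF$. By Lemma~\ref{lem:Q}, $\hat f$ vanishes on a dense set, so $f=0$. Shrinking $\theta$ gives $\nu=\mu$. This proves uniqueness and $\nu\ge0$. Lemma~\ref{lem:suff} gives the remaining claims. \qed

\subsection{Proof of Theorem \ref{th:general}}

\textbf{Part (i).} Suppose the R-MDP is equivalent to an RR-MDP. By Theorem~\ref{th:crit}, $W_d$ is nonincreasing in $r_e$ for $e\notin d$. So, with $c_0=\max_\pi D_\pi/\min_\pi D_\pi$,
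\begin{equation}\label{eq:mono}
\prod_x\pi_{r'}(d(x)|x)\le c_0\prod_x\pi_r(d(x)|x)
\end{equation}
whenever $r'$ is obtained from $r$ by raising an entry outside $d$. This inequality passes to restrictions.

Fix a \emph{target} state $s$ and write $h=h_s$. For $x\ne s$, let $a_x$ maximize and $b_x$ minimize $\sum_{s'}q(s'|x,\cdot)h(s')$. Then
\[
(Bh)(x,b_x)=0,\qquad (Bh)(x,a_x)=-K_{xs}.
\]
Choose any actions $a_s\ne b_s$ at $s$. By \eqref{eq:hit}, $\beta=(Bh)(s,a_s)$ and $\beta'=(Bh)(s,b_s)$ lie in $(0,1]$. Let $J$ be a nonempty set of states $x$ with $K_{xs}>0$. Restrict the states in $J\cup\{s\}$ to $\{a_x,b_x\}$ and all others to $\{b_x\}$. Let $d$ play $a_x$ on $J\cup\{s\}$.

The \emph{gap} at $x\in J\cup\{s\}$ is $w(x,b_x)-w(x,a_x)$, where $w=r-BV^\phi(r)$. The probability of $a_x$ is a function $p_x$ of the gap, which depends only on the triple $(x,a_x,b_x)$. This function is continuous and nonincreasing, with limits $1$ at $-\infty$ and $0$ at $+\infty$.

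\emph{Step 1: if $K_{xs}>0$, then $p_x$ never vanishes.} Take $J=\{x\}$ and suppose $y^*$ is the least zero of $p_x$. Any gaps can be realized by a reward with $V^\phi(r)=0$, by adding a constant at each state. Choose such an $r$ with gap $y^*$ at $x$ and with $0<\pi_r(a_s|s)<1$. Raise $r(s,b_s)$ slightly to get $r'$. Then $\pi_{r'}(a_s|s)>0$, so \eqref{eq:mono} forces $\pi_{r'}(a_x|x)=0$. Both policies therefore play the actions $b$ outside $s$, which gives $V^\phi(r')=\tau h$ for some $\tau$. Here $\tau>0$, because $\pi_r(b_s|s)>0$. The new gap at $x$ is $y^*-\tau K_{xs}<y^*$, so $\pi_{r'}(a_x|x)>0$. This is a contradiction.

\emph{Step 2: comparison of tails.} Suppose that $p_s$ also never vanishes, and write $\ell_x=-\ln p_x$. Take $t\ge0$ and $y_x\ge0$ for $x\in J\cup\{s\}$. Let $r$ vanish on all pairs $(x,b_x)$, and set
\[
r(s,a_s)=-y_s,\qquad r(x,a_x)=-y_x-tK_{xs}\quad(x\in J).
\]
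Obtain $r'$ by raising $r(s,b_s)$ by $t\beta'$. Then $V^*(r)=0$ and $V^*(r')=th$. The gaps computed with $V^*$ change from $y_x+tK_{xs}$ to $y_x$ on $J$, and from $y_s$ to $y_s+t\beta$ at $s$. The true gaps differ from these by at most a constant $c$, since $V^\phi-V^*$ is bounded. Thus \eqref{eq:mono} gives
\begin{equation}\label{eq:tail}
\sum_{x\in J}\big[\ell_x(y_x+tK_{xs}-c)-\ell_x(y_x+c)\big]\le\ell_s(y_s+t\beta+c)-\ell_s(y_s-c)+\ln c_0 .
\end{equation}

\emph{Step 3: exponential rates.} Suppose $\rho(K)>1$. Then $K$ has an irreducible principal block, on a set $\cC$ of at least two states, with spectral radius above one. Call a triple $(x,a_x,b_x)$ \emph{active} if $x\in\cC$ and the triple arises from a target $s\in\cC$ with $K_{xs}>0$. Every state in $\cC$ has an active triple. By Step 1, the function $\ell$ of an active triple is finite. Define
\[
\omega(t)=\sup_{y\ge c}\,[\ell(y+t)-\ell(y)]\qquad(t\ge0),
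\]
which is nondecreasing and subadditive.

Apply \eqref{eq:tail} with a target $s\in\cC$, any active triple at $s$, and the nonempty set $J=\{x\in\cC:K_{xs}>0\}$. Taking $y_s=0$ and the supremum over the other $y_x$ gives, for large $t$,
\begin{equation}\label{eq:omega}
\sum_{x\in J}\omega_x(tK_{xs}-2c)\le\ell_s(t\beta+c)+\ln c_0\le\omega_s(t)+\ell_s(c)+\ln c_0 .
\end{equation}
The first inequality shows that $\omega$ is finite for every active triple. By subadditivity, $L=\lim_{t\to\infty}\omega(t)/t$ exists and is finite.

These limits are positive. In \eqref{eq:tail}, take $y_x=0$ for $x\in J$ and fix $t$ so large that the left side exceeds $1+\ln c_0$. Then $\ell_s$ increases by at least one over every interval of length $t\beta+2c$ in $[-c,\infty)$.

Let $\Lambda_x>0$ be the least $L$ among the active triples at $x$. Dividing \eqref{eq:omega} by $t$ and letting $t\to\infty$ gives $\sum_{x\in\cC}\Lambda_xK_{xs}\le\Lambda_s$ for all $s\in\cC$. A nonnegative matrix with a positive subinvariant vector has spectral radius at most one. This contradiction proves (i).

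\medskip
\textbf{Part (ii).} We treat a slightly larger family, which is needed for Theorem~\ref{th:main}. For weights $\eta_e>0$, $e\in\cE$, let
\begin{equation}\label{eq:went}
\phi_s(p)=-\sum_a\eta_{sa}p_a\ln\tilde p_a,\qquad \tilde p_a=\frac{\eta_{sa}p_a}{\sum_b\eta_{sb}p_b}.
\end{equation}
This is a perspective of entropy, so it is continuous and strictly concave on the simplex. It is the ER-MDP regularizer when $\eta_{sa}=\eta_s$. The quantity $p\cdot w+\phi_s(p)$ is a positive multiple of $\sum_a\tilde p_a(w_a/\eta_{sa}-\ln\tilde p_a)$. Hence $\Phi_s(w)\le0$ if and only if $\sum_ae^{w_a/\eta_{sa}}\le1$.

Call a function of a purely imaginary vector $y$ \emph{probabilistic} if it equals $\E e^{y\cdot U}$ for some real random vector $U$. This class is closed under products and real linear substitutions.

\begin{lemma}\label{lem:cf}
Put $y_e=-i\eta_e\xi_e$. The R-MDP \eqref{eq:went} is equivalent to an RR-MDP if
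\[
\Psi=\frac{\prod_{e\in\cE}\Gamma(1+y_e)}{\prod_{s\in\cS}\Gamma(1+\sum_ay_{sa})}
\]
agrees with a probabilistic function of $y$ for all $\xi\in\cF$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:int} applies with $\beta_a=\eta_{sa}$ and independent centered Gumbel variables $Y_a$. Let $\theta_s$ be the densities it provides. When all $\operatorname{Re}z_a>0$, integration by parts and Dirichlet's integral give
\[
\int e^{z\cdot w}(\kappa_s*\theta_s)(w)\,\mathrm dw=\frac{\prod_a\Gamma(1+\eta_{sa}z_a)}{\Gamma(1+\sum_a\eta_{sa}z_a)}\int e^{z\cdot w}\theta_s(w)\,\mathrm dw .
\]
The function $\kappa_s*\theta_s$ is integrable and its support is bounded above, so we may let $z\to-i\xi_s$. By \eqref{eq:nu}, the Fourier transform of $\nu*\theta$ is $\Psi\hat\theta$ on $\cF$. By hypothesis, $\Psi$ is the transform of a probability measure $\mu$ on $\cX$. Hence $\nu*\theta=\mu*\theta$. Shrinking $\theta$ gives $\nu=\mu\ge0$, and Lemma~\ref{lem:suff} applies.
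\end{proof}

The first function in the next lemma is classical. It includes the laws used by Kanter \cite{kanter} and Cardell \cite{cardell}.

\begin{lemma}\label{lem:gamma}
If $\lambda_j>0$ and $\sum_j\lambda_j\le1$, then both of the following functions are probabilistic:
\[
\frac{\Gamma(1+y)}{\prod_j\Gamma(1+\lambda_jy)},\qquad\qquad\frac{\prod_j\Gamma(1+y_j)}{\Gamma(1+\sum_j\lambda_jy_j)} .
\]
\end{lemma}

\begin{proof}
We have $\ln\Gamma(1+y)=\Gamma'(1)y+\int_0^\infty(e^{-yt}-1+yt)\frac{\mathrm dt}{t(e^t-1)}$. So the first function has L\'evy--Khintchine form, with density $t^{-1}\big[(e^t-1)^{-1}-\sum_j(e^{t/\lambda_j}-1)^{-1}\big]$. This density is nonnegative, because $e^{t/\lambda_j}-1\ge(e^t-1)/\lambda_j$.

For the second function, put $\lambda=\sum_j\lambda_j$ and $z=\sum_j\lambda_jy_j/\lambda$. Factoring out the probabilistic function $\Gamma(1+z)/\Gamma(1+\lambda z)$ reduces the claim to the case $\lambda=1$. Let $X_j$ be independent standard exponential variables, and write $X_j=R^{\lambda_j}U_j$ with $U_1=1$. The joint density of $(R,U_2,U_3,\dots)$ is $\lambda_1\exp(-\sum_jU_jR^{\lambda_j})$, which is completely monotone in $R$. By Bernstein's theorem, the law of $R$ given $U$ is a mixture of exponential laws. So we may write $R=XZ$, where $X$ is standard exponential and independent of $(Z,U)$. Therefore
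\[
\prod_j\Gamma(1+y_j)=\E\prod_jX_j^{y_j}=\Gamma\Big(1+\sum_j\lambda_jy_j\Big)\,\E\prod_j(Z^{\lambda_j}U_j)^{y_j}.\qedhere
\]
\end{proof}

The space $\cF$ is defined by the flow equations
\begin{equation}\label{eq:flow}
\sum_a\xi(s,a)=\gamma\sum_{e\in\cE}q(s|e)\,\xi_e\qquad(s\in\cS).
\end{equation}
For the ER-MDP they say that $\sum_ay_{sa}=\sum_eC_{es}^2y_e$. Since $\|C\|\le1$, the Perron--Frobenius theorem, applied to each irreducible block of $C^\top C$, gives $v>0$ with $C^\top Cv\le v$. Put $u=Cv$. Where $C_{es}>0$, define $\alpha_{es}=C_{es}v_s/u_e$ and $\lambda_{es}=C_{es}u_e/v_s$. Then
\[
\sum_s\alpha_{es}\le1,\qquad\sum_e\lambda_{es}\le1,\qquad\alpha_{es}\lambda_{es}=C_{es}^2 .
\]
With the inner products and sums taken over the support of $C$, we have on $\cF$
\[
\Psi=\prod_e\frac{\Gamma(1+y_e)}{\prod_s\Gamma(1+\alpha_{es}y_e)}\ \prod_s\frac{\prod_e\Gamma(1+\alpha_{es}y_e)}{\Gamma(1+\sum_e\lambda_{es}\alpha_{es}y_e)} .
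\]
Each factor is probabilistic by Lemma~\ref{lem:gamma}, so Lemma~\ref{lem:cf} proves (ii).

\medskip
\textbf{Part (iii).} In a simple deterministic MDP, each $x\ne s$ has an action that does not lead to $s$. So $h_s$ is the indicator of $s$, and $K=\gamma N$. By \eqref{eq:hit}, $K_{xs}>0$ implies that $x$ influences $s$. The MDP is therefore connected.

Suppose the ER-MDP is equivalent to an RR-MDP. Fix $s$ and let $J=\{x\ne s:x\to s\}$. If $J$ is empty, the claimed inequality is trivial. Otherwise use \eqref{eq:tail} with $\ell_x(y)=\ln(1+e^{y/\eta_x})$ and all $y_x=0$. Dividing by $t$ and letting $t\to\infty$ gives $\gamma\sum_{x\in J}1/\eta_x\le\beta/\eta_s$. If $s$ has a self-loop, take it as $a_s$, so that $\beta=1-\gamma$. Otherwise $\beta=1$. In both cases $\gamma\sum_{x\to s}\eta_s/\eta_x\le1$. These sums are the entries of the diagonal matrix $C^\top C$, which proves (iii). \qed

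\subsection{Proof of Theorem \ref{th:main}}

As just shown, the MDP is connected and $K=\gamma N$. So Theorem~\ref{th:general}(i) gives necessity.

Now suppose $\gamma\rho(N)\le1$. By strong connectivity there is $\Lambda>0$ with $N^\top\Lambda=\rho(N)\Lambda$. Use the regularizers \eqref{eq:went}, with $\eta_{xa}=(1-\gamma)/\Lambda_x$ if $(x,a)$ is a self-loop and $\eta_{xa}=1/\Lambda_x$ otherwise. A self-loop forces $\gamma<1$, so all weights are positive. By \eqref{eq:flow}, on $\cF$,
\[
\sum_ay_{sa}=\sum_{\substack{e=(x,a)\text{ leads to }s\\ x\ne s}}\frac{\gamma\Lambda_x}{\Lambda_s}\,y_e ,
\]
and the coefficients on the right sum to $\gamma\rho(N)\le1$. Each pair $e$ appears in at most one of these sums. So $\Psi$ is a product of functions of the second kind in Lemma~\ref{lem:gamma}, together with factors $\Gamma(1+y_e)$ for the self-loops and terminating pairs. Lemma~\ref{lem:cf} gives the equivalence.

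Without self-loops or termination, every row of $N$ sums to $|\cA|$, so $\rho(N)=|\cA|$. The model just constructed is then the ER-MDP with $\eta_s=1/\Lambda_s$. \qed

\subsection{Proof of Theorem \ref{th:tree}}

On a tree with one common temperature, $CC^\top$ is diagonal with entries $\gamma\sum_sq(s|e)\le1$. So Theorem~\ref{th:general}(ii) applies. A linear term in $\phi$ is absorbed into $\eps$.

For the converse, let $\cG$ consist of the identity and all finite compositions of maps $u\mapsto\Phi(w+u\mathbf 1_b)$, where $w\in\R^\cA$ and $\mathbf 1_b$ is a unit vector. Consider a chain with $\gamma=1$, in which one action at each state but the last leads to the next state and all other actions terminate. This is a connected tree MDP with $D_\pi=1$ for all $\pi$. Let $d$ follow the chain and play $a$ at the last state, whose reward vector is $w$. Then $W_d=G'(\Phi(w))\,\partial_a\Phi(w)$, and every $G\in\cG$ arises in this way. By Theorem~\ref{th:crit},
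\begin{equation}\label{eq:chain}
G'(\Phi(w))\,\partial_a\Phi(w)\text{ is nonincreasing in }w_b\qquad(G\in\cG,\ b\ne a).
\end{equation}
Let $L\in[0,\infty]$ be the least constant such that $G'(u)e^{-Lu}$ is nonincreasing for all $G\in\cG$, with $L=\infty$ if there is none. Each generating map has a derivative that increases from $0$ to $1$, so $L>0$.

\emph{Claim.} Let $g$ be continuous and nondecreasing, let $f\ge0$, and suppose $G'(g(u))f(u)$ is nonincreasing for all $G\in\cG$. Then $e^{L'g}f$ is nonincreasing for every $0\le L'<L$.

To see this, choose $G$, $y$ and $\delta>0$ with $G'(y+\delta)>e^{L'\delta}G'(y)$. By bisection, $\delta$ can be made arbitrarily small. Shifting the argument of $G$ keeps it in $\cG$. Hence $f$ shrinks by at least the factor $e^{-L'\delta}$ whenever $g$ grows by $\delta$. Also $f$ is nonincreasing, because $\cG$ contains the identity. For $u<u'$ we obtain
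\[
f(u')\le f(u)\exp\big(-L'\delta\lfloor(g(u')-g(u))/\delta\rfloor\big),
\]
and letting $\delta\to0$ proves the claim.

Take $g(u)=\Phi(w+u\mathbf 1_b)$. By \eqref{eq:chain}, the claim applies to $f(u)=\partial_a\Phi(w+u\mathbf 1_b)$ for $a\ne b$. Using a $w$ at which $\nabla\Phi(w)$ has full support shows that $L<\infty$. The claim also applies to $f(u)=g'(u)e^{-Lu}$, because $G\circ g\in\cG$.

Put $U_a=e^{L\Phi}\partial_a\Phi$. Letting $L'\uparrow L$, we have shown that, as distributions, $\partial_bU_a\le0$ for $a\ne b$ and $\partial_bU_b\le LU_b$. But $\sum_aU_a=e^{L\Phi}$, so $\sum_a\partial_bU_a=LU_b$. All these inequalities are therefore equalities, and $U_a=c_ae^{Lw_a}$ with constants $c_a>0$. Thus $\Phi(w)=L^{-1}\ln\sum_ac_ae^{Lw_a}$. Convex duality gives the stated form of $\phi$, with $\eta=1/L$. \qed

\subsection{Proof of Proposition \ref{prop:gap}}

Suppose the conclusion fails. Using a countable dense set of rewards and the Lipschitz property, we find $\eps_n$ with $\E V^*(r+\eps_n)\to V^\phi(r)$ for every $r$. Put $\eps_n'=\eps_n-BV^*(\eps_n)\le0$. Then $\E V^*(r+\eps'_n)\to V^\phi(r)-V^\phi(0)$.

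Fix $e=(s,a)$ and $t>0$, and let $m=V^*(\mathbf 1_e)(s)\ge1$. We have
\[
V^*(t\mathbf 1_e+\eps_n')(s)\le mt\,\mathbf 1\{\eps'_{n,e}>-t\},\qquad V^\phi(t\mathbf 1_e)(s)-V^\phi(0)(s)\ge mt-c
\]
for a constant $c$. So $\limsup_n\mathbb P(\eps'_{n,e}\le-t)\le c/t$, and the sequence $(\eps'_n)$ is tight. Let $\eps'$ be a weak limit point. The function $V^*(r+\cdot)$ is bounded and continuous on the closed set $\{V^*=0\}$, so $\E V^*(r+\eps')=V^\phi(r)-V^\phi(0)$ for all $r$. The last paragraph of the proof of Lemma~\ref{lem:suff} now gives an equivalent RR-MDP, a contradiction. \qed

\section{Relevant Discussions}\label{app:disc}

We verify that an S-MDP whose shock vector $Y$ is integrable and has a density meets our assumptions on regularizers. Let $\Phi(w)=\E\max_a(w_a+Y_a)$ and $\phi(p)=\inf_w\{\Phi(w)-p\cdot w\}$. By duality, $\phi$ is a regularizer that generates $\Phi$, as in \cite{hs,flw,mj}. On the simplex it lies between $\min_a\E Y_a$ and $\E\max_aY_a$. It is closed and concave, hence continuous there \cite[Theorem~10.2]{rock}.

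The restriction of $\phi$ to a face corresponds to the expected maximum over the actions of that face. This expected maximum is differentiable, because ties have probability zero. So $\phi$ is strictly concave on the relative interior of every face \cite[Theorem~26.3]{rock}. Every open segment of the simplex lies in one such relative interior, so $\phi$ is strictly concave.

\end{document}
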